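# Recovery of primal and dual solutions of linear programs by the volume algorithm with safeguarded step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The volume algorithm is a deflected subgradient method for Lagrangian duals. It searches along the residual of an average of subproblem solutions and moves whenever the dual value improves, however slightly. Existing convergence analyses alter or remove this acceptance test. We keep the test and consider any feasible linear program with dualized equality constraints whose subproblems return vertices of a polytope. We prove that the dual values converge to the optimum and that the averages approach the primal optimal set. The averaging weights $\alpha_k$ must be nonsummable and nonincreasing up to a constant factor. The step sizes $s_k$ may come from any rule that keeps them bounded away from zero with $\alpha_ks_k\to0$. With bounded step sizes and weights such as $2/(k+2)$, both errors are $O(1/k)$, with problem-dependent constants and no nondegeneracy assumption. These results fail when the polytope is replaced by a compact convex set. In that setting, given a bounded dual level set, suitably decreasing step sizes yield the dimension-free rate $O(1/\sqrt k)$.

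*Keywords:* Lagrangian relaxation; Linear programming; Volume algorithm; Deflected subgradient optimization; Primal recovery

## 1. Introduction

Let $X$ be a polytope in $R^n$, let $A$ be an $m\times n$ matrix, and suppose that the problem

$$\text{LP:}\quad \text{Minimize }\{cx:\ Ax=b,\ x\in X\}\tag{1}$$

is feasible, with optimal value $\theta^*$ and optimal set $X^*$. Inequality constraints can be put in this form by adding bounded slack variables. Write $L(x,\pi)=cx+\pi^t(Ax-b)$. When linear functions are easily minimized over $X$, one usually works with the Lagrangian dual

$$\text{LD:}\quad \text{Maximize }\{\theta(\pi):\ \pi\in R^m\},\qquad \theta(\pi)=\min\{L(x,\pi):\ x\in X\},\tag{2}$$

whose optimal value is also $\theta^*$.

The *volume algorithm* of Barahona and Anbil [2] seeks solutions of both problems while storing only a few vectors. It starts from an incumbent $\bar\pi_1$ and a point $x_1\in X$, ordinarily the subproblem solution at $\bar\pi_1$. At iteration $k$, it chooses a step size $s_k>0$ and forms

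$$v_k=Ax_k-b,\qquad \pi_k=\bar\pi_k+s_kv_k.\tag{3a}$$

It finds an extreme point $y_k$ of $X$ that minimizes $L(\cdot,\pi_k)$, so that $g_k=Ay_k-b$ is a subgradient of $\theta$ at $\pi_k$. It then chooses a weight $\alpha_k\in(0,1]$ and sets

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_ky_k,\tag{3b}$$

$$\bar\pi_{k+1}=\pi_k\ \text{ if }\theta(\pi_k)>\theta(\bar\pi_k),\qquad \bar\pi_{k+1}=\bar\pi_k\ \text{ otherwise.}\tag{3c}$$

The step size proposed in [2] is

$$s_k=f_k\,[T-\theta(\bar\pi_k)]/\|v_k\|^2,\tag{4}$$

where $T$ is a target value and $f_k$ is adjusted heuristically.

Since $v_{k+1}=(1-\alpha_k)v_k+\alpha_kg_k$, the directions are deflected subgradients. This pairing of deflection with primal averaging goes back to Sherali and Choi [15], and (3) is their scheme with a return to the incumbent after every unsuccessful trial. They sought primal recovery under flexible, even heuristic, step rules. They obtained it under the hypothesis that the dual iterates converge, and asked when that hypothesis holds for deflected directions.

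For pure subgradient directions, primal recovery is now well understood [9, 11, 12]. For a polyhedral dual with a unique maximizer, accuracy $\varepsilon$ can be reached in $O(1/\varepsilon)$ iterations with a step tuned to $\varepsilon$ [16]. Less is known about the volume algorithm, despite its good computational record [2, 7]. Bahiense, Maculan and Sagastizábal [1] obtain convergence results after replacing (3c) by a sufficient ascent test of bundle type. The rates known for proximal bundle methods [5] also depend on such a test. D'Antonio and Frangioni [4] analyze deflected methods that step from the latest iterate, under conditions coupling the steps to the deflections. To our knowledge, no convergence theorem is available for the test (3c) itself. The difficulty is that the incumbent can travel far while gaining almost nothing, which makes the information accumulated in $x_k$ obsolete.

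Section 2 constructs a potential function that controls this effect when $X$ is a polytope. Section 3 uses it to prove primal and dual convergence for every step rule that observes two safeguards, together with rates. The rule (4) is covered if its numerator stays bounded away from zero and its value is truncated at an arbitrary fixed level. Without truncation it can fail. Section 4 shows that these results are false for general convex $X$, and gives a schedule with the optimal worst-case order for that case.

## 2. Control of the deflected direction for linear programs

In this section and the next we assume that, for some constants $\underline s>0$ and $\kappa\ge1$,

$$s_k\ge\underline s\quad\forall k,\qquad\qquad \alpha_j\le\kappa\,\alpha_k\quad\forall j\ge k.\tag{5}$$

The parameters may otherwise depend on the run in any way.

Let $\mathcal G$ be the finite set of vectors $Ay-b$ with $y$ a vertex of $X$. Dividing $A$ and $b$ by a constant only rescales the multipliers and step sizes. We may therefore assume in the proofs that $\|Ax-b\|\le1$ on $X$, where $\|\cdot\|$ is the Euclidean norm. Put

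$$\delta_k=\theta^*-\theta(\bar\pi_k),\qquad \xi_k=g_k^tv_k .$$

The gaps $\delta_k$ are nonincreasing, and

$$s_k\xi_k=\theta(\pi_k)-L(y_k,\bar\pi_k)\le\theta(\pi_k)-\theta(\bar\pi_k)\le\delta_k-\delta_{k+1}.\tag{6}$$

Thus $\xi_k$ can seldom be appreciably positive. This recalls the perceptron cycling theorem [3]: a running sum of vectors from a finite set stays bounded if each new term has a nonpositive inner product with the current sum. That theorem was used in [8] to obtain $O(1/k)$ averages. We need a version that tolerates positive inner products and also limits how often strongly negative ones occur.

We begin with a norm whose unit ball is of the kind used by Dupuis and Ishii [6] for the Skorokhod problem. Let $\mathcal F$ consist of $R^m$ and all intersections of the subspaces $g^\perp$, $g\in\mathcal G$. Let $P_F$ denote orthogonal projection onto $F$. Fix $\nu\in(0,1]$ such that $\|P_Fg\|\ge\nu$ whenever $F\in\mathcal F$, $g\in\mathcal G$ and $P_Fg\ne0$. Set

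$$\eta=\tfrac12(\nu/4)^m,\qquad H=4/\eta .$$

**Lemma 1.** *There is a norm $N$ with $\|z\|\le N(z)\le2\|z\|$ such that, for all $z\neq0$, $q\in\partial N(z)$ and $g\in\mathcal G\cup(-\mathcal G)$,*

$$g^tq>0\quad\text{implies}\quad g^tz\ge\eta N(z).$$

**Proof.** Let $\varepsilon_r=\frac12(\nu/4)^{m-r}$ for $r=0,\dots,m$, and let $r(F)$ be the codimension of $F$. Define

$$N(z)=\max_{F\in\mathcal F}\ \frac{\|P_Fz\|}{(1-\varepsilon_{r(F)}^2)^{1/2}}.$$

This is a norm with the stated bounds. By homogeneity, assume $N(z)=1$. Every $q\in\partial N(z)$ is a nonnegative combination of the vectors $P_Fz$ for which $F$ attains the maximum. Hence, if $g^tq>0$, some such $F$, say of codimension $r$, has $g^tP_Fz>0$. Since $\|P_Fz\|^2=1-\varepsilon_r^2$ and $\|z\|\le1$, we have $\|z-P_Fz\|\le\varepsilon_r$.

Now $P_Fg\ne0$, so $F'=F\cap g^\perp$ belongs to $\mathcal F$ and has codimension $r+1$. With $e=P_Fg/\|P_Fg\|$,

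$$(e^tz)^2=\|P_Fz\|^2-\|P_{F'}z\|^2\ge\varepsilon_{r+1}^2-\varepsilon_r^2\ge\varepsilon_{r+1}^2/4 .$$

Therefore $g^tP_Fz=\|P_Fg\|\,e^tz\ge\nu\varepsilon_{r+1}/2=2\varepsilon_r$. It follows that $g^tz\ge\varepsilon_r\ge\varepsilon_0=\eta$. □

The dual norm $N_*$ satisfies $\|z\|/2\le N_*(z)\le\|z\|$. Our potential is the distance, measured in $N_*$, to a ball of $N$:

$$\Psi_u(v)=\min\{N_*(v-z):\ N(z)\le Hu\},\qquad u>0.$$

**Lemma 2.** (a) *We have $\Psi_u(v)\le\|v\|\le2\Psi_u(v)+Hu$. If $0<u'\le u$, then $\Psi_{u'}(v)\le\Psi_u(v)+H(u-u')$.*

(b) *Let $\|v\|\le1$, $g\in\mathcal G$, $0<\alpha\le u\le1$ and $v^+=(1-\alpha)v+\alpha g$. Then*

$$\Psi_u(v^+)-(1-\alpha)\Psi_u(v)\le\begin{cases}\alpha&\text{always,}\\ 0&\text{if } g^tv\le u,\\ -\eta\alpha&\text{if } g^tv<-2Hu.\end{cases}$$

**Proof.** The first claim of (a) follows from the bounds on the two norms. For the second, multiply a minimizing $z$ by $u'/u$.

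For (b), take $p\in\partial\Psi_u(v^+)$. Since $\Psi_u$ is convex and vanishes at zero,

$$\Psi_u(v^+)\le\Psi_u((1-\alpha)v)+\alpha g^tp\le(1-\alpha)\Psi_u(v)+\alpha g^tp .$$

It remains to bound $g^tp$. Write $v^+=w+z$, where $z$ attains the minimum defining $\Psi_u(v^+)$. As $\Psi_u$ is an infimal convolution, $p$ belongs both to $\partial N_*(w)$ and to the normal cone of the ball $\{N\le Hu\}$ at $z$. That is,

$$N(p)\le1,\qquad p^tw=N_*(w),\qquad p^tz=Hu\,N_*(p).$$

In particular $g^tp\le1$, which gives the first bound.

If $w\ne0$, then $N(p)=1$ and $w/N_*(w)\in\partial N(p)$. If $p\ne0$, then $N(z)=Hu$ and $p/N_*(p)\in\partial N(z)$. Lemma 1, applied to $-g$ and to $g$ respectively, gives

$$g^tw<0\ \Rightarrow\ g^tp\le-\eta,\qquad\qquad g^tp>0\ \Rightarrow\ g^tz\ge4u.\tag{7}$$

Note that $|g^tv^+-g^tv|\le2u$. If $g^tp>0$, then (7) gives $g^tw\ge0$ and $g^tz\ge4u$, so $g^tv\ge2u$. This proves the second bound. If $g^tv<-2Hu$, then $g^tw<-2Hu+2u+Hu<0$, and (7) gives the third. □

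Let $u_k$ be the least integer power of 2 that is at least $\sup_{j\ge k}\alpha_j$. This sequence is nonincreasing, and $\alpha_k\le u_k\le\min\{1,2\kappa\alpha_k\}$. Call iteration $k$ *quiet* if

$$-2Hu_k\le\xi_k\le u_k\quad\text{and}\quad u_{k+1}=u_k.$$

Let $\chi_k=0$ if $k$ is quiet and $\chi_k=1$ otherwise. Define

$$\Psi_k=\Psi_{u_k}(v_k),\qquad \zeta_k=\delta_k/\underline s+Hu_k,\qquad V_k=\Psi_k+2\zeta_k .$$

By Lemma 2(a), $\|v_k\|\le2V_k$. The next result shows that the iterations that are not quiet have finite total weight.

**Lemma 3.** *For all $k$, we have $V_{k+1}\le V_k-\alpha_k\Psi_k-\eta\alpha_k\chi_k$. Consequently,*

$$\sum_{k=1}^\infty\alpha_k(\Psi_k+\eta\chi_k)\le V_1\le1+2H+2\delta_1/\underline s,\tag{8}$$

$$V_{k+1}\le(1-\alpha_k)V_k+2\alpha_k\zeta_k.\tag{9}$$

**Proof.** If $\xi_k>u_k$, then (6) gives $\alpha_k\le(\delta_k-\delta_{k+1})/\underline s$. Lemma 2 therefore yields, in all cases,

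$$\Psi_{k+1}\le(1-\alpha_k)\Psi_k+(\zeta_k-\zeta_{k+1}).$$

Equivalently, $V_{k+1}\le V_k-\alpha_k\Psi_k-(\zeta_k-\zeta_{k+1})$. When $\xi_k<-2Hu_k$, Lemma 2 allows us to subtract a further $\eta\alpha_k$.

The difference $\zeta_k-\zeta_{k+1}$ is always nonnegative, and it is at least $\alpha_k$ when $\xi_k>u_k$. It is also at least $Hu_k/2\ge\alpha_k$ when $u_{k+1}<u_k$. These cases cover every iteration that is not quiet, so the first assertion holds. Both (8) and (9) follow from it. □

Consider now a *block* $J=\{k,\dots,k+\ell-1\}$ of consecutive iterations, and call it quiet if all its members are quiet. By (3b),

$$x_{k+\ell}=\beta_Jx_k+(1-\beta_J)\hat x_J,\qquad \beta_J=\prod_{j\in J}(1-\alpha_j),\tag{10}$$

where $\hat x_J$ is a convex combination of the $y_j$, $j\in J$. Choose $\sigma>0$ so that the convex hull of each nonempty subset of $\mathcal G$ either contains zero or has distance at least $\sigma$ from zero. Put $B=12\kappa H(12/\nu)^m$, and fix an integer $\ell_0>B/\sigma$.

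**Lemma 4.** *Let $J$ be a quiet block with $\ell u_k\le1/2$, and put $\Lambda_J=\sum_{i\in J}\alpha_is_i$. Then:*

(a) $\|A\hat x_J-b\|\le B/\ell$.

(b) *$L(y_j,\bar\pi_k)\le\theta(\bar\pi_{k+\ell})+B\Lambda_J$ for all $j\in J$.*

(c) *If $\ell\ge\ell_0$, the convex hull of $\{y_j:j\in J\}$ contains a feasible solution $x'$ of LP with $(cx'-\theta^*)+\delta_{k+\ell}\le B\Lambda_J$.*

**Proof.** Write $u=u_k$, which is the value of $u_j$ throughout $J$. For $k\le j\le k+\ell$, let $S_j$ be the span of $g_k,\dots,g_{j-1}$, with $S_k=\{0\}$, and let $P_j$ be the projection onto $S_j$. Put

$$\rho_j=\|P_jv_k\|+Hu,\qquad \beta_j=\prod_{k\le i<j}(1-\alpha_i)\ge\tfrac12 .$$

For $k\le i<j$ we have $P_jv_{i+1}=(1-\alpha_i)P_jv_i+\alpha_ig_i$ and $g_i^tP_jv_i=\xi_i\le u$. By Lemma 2(b), $\Psi_u(P_jv_i)$ is nonincreasing in $i$. Using Lemma 2(a) and the fact that $v_j-\beta_jv_k\in S_j$, we get

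$$\|P_jv_i\|\le2\rho_j\quad(k\le i\le j),\qquad\quad \|v_j-\beta_jv_k\|\le3\rho_j.\tag{11}$$

For $j\in J$ we also have $|g_j^tv_j|\le2Hu\le2\rho_j$, so (11) gives $|g_j^tv_k|\le10\rho_j$.

If $g_j\in S_j$, then $\rho_{j+1}=\rho_j$. Otherwise $g'=g_j-P_jg_j$ has norm at least $\nu$, because $S_j^\perp\in\mathcal F$. Since $|(g')^tv_k|\le11\rho_j$, it follows that

$$\rho_{j+1}\le\rho_j+11\rho_j/\nu\le12\rho_j/\nu.$$

This second case occurs at most $m$ times. Thus

$$3\rho_{k+\ell}\le3H(12/\nu)^mu\le B\alpha_i/2\qquad\forall i\in J.\tag{12}$$

By (10), $(1-\beta_J)(A\hat x_J-b)=v_{k+\ell}-\beta_Jv_k$. Also $1-\beta_J=\sum_{j\in J}\alpha_j\beta_j\ge\frac12\sum_{j\in J}\alpha_j$. So (a) follows from (11) and (12).

The same two bounds give $|g_j^tv_i|=|g_j^tP_{k+\ell}v_i|\le B\alpha_i$ for all $i,j\in J$. The vector $\pi_j-\bar\pi_k$ is the sum of $s_iv_i$ over a subset of $J$. Therefore

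$$L(y_j,\bar\pi_k)=\theta(\pi_j)-g_j^t(\pi_j-\bar\pi_k)\le\theta(\bar\pi_{k+\ell})+B\Lambda_J,$$

which is (b).

If $\ell\ge\ell_0$, then (a) and the choice of $\sigma$ show that some convex combination $x'$ of the $y_j$ satisfies $Ax'=b$. Since $cx'=L(x',\bar\pi_k)$, part (c) follows from (b). □

## 3. Recovery of primal and dual solutions for linear programs

We use two standard facts about polyhedra. First, the level set $\{\pi:\theta(\pi)\ge\theta(\bar\pi_1)\}$ is the sum of a polytope and the cone $\{r: r^tg\ge0\ \forall g\in\mathcal G\}$. If $R_0$ bounds the norm on that polytope, then

$$cx\le L(x,\bar\pi_k)+R_0\|Ax-b\|\qquad\forall x\in X,\ \forall k,\tag{13}$$

even when the incumbents are unbounded.

Second, by Hoffman's theorem [10], the distance to the solution set of a fixed consistent linear system is at most a constant times the violation of that system. Hence, for some $C_0$,

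$$\operatorname{dist}(x,X^*)\le C_0\big(\|Ax-b\|+\max\{0,cx-\theta^*\}\big)\qquad\forall x\in X.\tag{14}$$

Likewise, the distance from $\bar\pi_k$ to the dual optimal set is $O(\delta_k)$.

**Theorem 1.** *Suppose that algorithm (3) is applied to LP with parameters satisfying (5) and*

$$\sum_{k=1}^\infty\alpha_k=\infty,\qquad \alpha_ks_k\to0.\tag{15}$$

*Then $\theta(\bar\pi_k)\to\theta^*$ and $\operatorname{dist}(x_k,X^*)\to0$.*

**Proof.** By (5) and (15), $\alpha_k\to0$, and so $u_k\to0$. The sequences $V_k$ and $\zeta_k$ are nonnegative and nonincreasing, so $\Psi_k$ converges. Its limit is zero by (8) and (15). Lemma 2(a) now gives $v_k\to0$.

Fix $\ell\ge\ell_0$ and partition the iterations into consecutive blocks of length $\ell$. Suppose that a block starts at $k$ and that $j$ is its first member that is not quiet. Then $u_j=u_k$, so the weights in the block sum to at most $2\kappa\ell\alpha_j$. By (8),

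$$\sum_{J\text{ not quiet}}(1-\beta_J)\le\sum_{J\text{ not quiet}}\ \sum_{j\in J}\alpha_j<\infty.\tag{16}$$

Hence infinitely many blocks are quiet. Since $\Lambda_J\to0$, Lemma 4(c) and monotonicity give $\delta_k\to0$.

Let $\varepsilon=(R_0B+1)/\ell$. By Lemma 4(a), (b) and (13), every sufficiently late quiet block has $c\hat x_J\le\theta^*+\varepsilon$. Put $e_k=\max\{0,cx_k-\theta^*-\varepsilon\}$ and $D=\max_{x\in X}cx-\theta^*$. For a sufficiently late block $J$ starting at $k$, (10) gives

$$e_{k+\ell}\le\beta_Je_k\ \text{ if $J$ is quiet},\qquad e_{k+\ell}\le\beta_Je_k+D(1-\beta_J)\ \text{ otherwise.}$$

Every tail product of the $\beta_J$ is zero by (15). Together with (16), this shows that $e_k\to0$ along the starting indices of the blocks. As $x_{k+1}-x_k\to0$, we obtain $\limsup cx_k\le\theta^*+\varepsilon$.

Since $\ell$ can be arbitrarily large, every accumulation point of $\{x_k\}$ is feasible and has cost at most $\theta^*$. Compactness of $X$ finishes the proof. □

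We next obtain rates when the step sizes are also bounded above.

**Theorem 2.** *Suppose that algorithm (3) is applied to LP with $0<\underline s\le s_k\le\bar s$. Suppose also that $ak^{-\mu}\le\alpha_k\le a'k^{-\mu}$ for all large $k$, where $a>0$ and $0<\mu\le1$. Then*

$$\theta^*-\theta(\bar\pi_k)=O(k^{-\mu}).$$

*If, in addition, $\mu<1$ or $a>1$, then*

$$\operatorname{dist}(x_k,X^*)=O(k^{-\mu}).$$

**Proof.** Conditions (5) and (15) hold. Use the partition above with $\ell=\ell_0$. For large $k$, the total weight of the blocks contained in $[k/2,k-1]$ is bounded away from zero. By (16), the weight of those that are not quiet tends to zero. Thus one of these blocks is quiet, and Lemma 4(c) gives $\delta_k=O(k^{-\mu})$. It follows that $\zeta_k=O(k^{-\mu})$.

Now let $\mu<1$ or $a>1$. There is then a $\gamma\in(0,1)$ such that, for large $k$,

$$(k+1)^{-\mu}\ge(1-\mu/k)k^{-\mu}\ge(1-\gamma\alpha_k)k^{-\mu}.$$

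By induction, any real sequence that eventually satisfies

$$t_{k+1}\le(1-\alpha_k)t_k+C\alpha_kk^{-\mu}\tag{17}$$

also satisfies $t_k\le Mk^{-\mu}$ for a sufficiently large $M\ge C/(1-\gamma)$. Applying this to (9) gives $\|v_k\|\le2V_k=O(k^{-\mu})$.

Let $\Phi_k=L(x_k,\bar\pi_k)-\theta^*$. Whichever case of (3c) occurs,

$$L(x_k,\bar\pi_{k+1})\le L(x_k,\bar\pi_k)+s_k\|v_k\|^2,\qquad L(y_k,\bar\pi_{k+1})\le\theta^*+s_k\|v_k\|.$$

Hence

$$\Phi_{k+1}\le(1-\alpha_k)\Phi_k+\bar s\,\|v_k\|\,(\|v_k\|+\alpha_k).\tag{18}$$

This has the form (17), so $\Phi_k\le Mk^{-\mu}$ for some $M$. The primal bound follows from (13) and (14). □

**Remark 1.** The choice $\alpha_k=2/(k+2)$ gives errors $O(1/k)$ for every step rule confined to a compact interval of positive numbers. The primal order in Theorem 2 cannot be improved when no vertex of $X$ satisfies $Ay=b$, since

$$\|v_k\|+\|v_{k+1}\|\ge\alpha_k\min_{g\in\mathcal G}\|g\|.$$

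In computations the weights often stay near a small constant, as do the geometric weights of [15, Eq. (27)]. Even then, short runs of subproblem solutions contain an exact optimum in their convex hull.

**Theorem 3.** *Fix LP, $\bar\pi_1$, $\kappa\ge1$ and $0<\underline s\le\bar s$. There are constants $C$ and $\alpha_0>0$ such that the following statements hold whenever $0<\alpha\le\alpha_0$, $\alpha/\kappa\le\alpha_k\le\alpha$ and $\underline s\le s_k\le\bar s$ for all $k$.*

(i) *For all but at most $C/\alpha$ indices $k$, the convex hull of $y_k,\dots,y_{k+\ell_0-1}$ contains an optimal solution of LP.*

(ii) *For all $k\ge C\alpha^{-1}\log(1/\alpha)$, we have $\delta_k+\operatorname{dist}(x_k,X^*)\le C\alpha$.*

**Proof.** All implied constants below are independent of $\alpha$. By (8), only $O(1/\alpha)$ iterations of the entire run are not quiet. Hence all but $O(1/\alpha)$ blocks of length $\ell_0$ are quiet.

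For small $\alpha$, Lemma 4(c) applies to each quiet block and provides a feasible point of cost at most $\theta^*+B\ell_0\bar s\alpha$. The restrictions of LP to convex hulls of sets of vertices have only finitely many optimal values. So for small $\alpha$ the restriction to such a block has optimal value $\theta^*$. This proves (i).

Lemma 4(c), applied to the first quiet block, gives $\zeta_k=O(\alpha)$ after $O(1/\alpha)$ iterations. By (9), $\|v_k\|=O(\alpha)$ after a further $O(\alpha^{-1}\log(1/\alpha))$ iterations.

Throughout the run, (18) gives $\Phi_k\le\max\{\Phi_1,2\kappa\bar s/\alpha\}$. Once $\|v_k\|=O(\alpha)$, the last term of (18) is $O(\alpha_k\alpha)$. Another $O(\alpha^{-1}\log(1/\alpha))$ iterations therefore bring $\Phi_k$ below a constant times $\alpha$, where it remains. Now (13) and (14) give (ii). □

**Corollary 1 (Barahona and Anbil's [2] rule, safeguarded).** *Let $T>\theta^*$, let $\inf_kf_k>0$, and let $\bar s>0$ be arbitrary. Take $s_k$ to be the smaller of $\bar s$ and the value (4), with $s_k=\bar s$ if $v_k=0$. Choose any $\alpha_k\in[a_k/10,a_k]$, where $a_k\in(0,1]$ is nonincreasing, tends to zero and has infinite sum. Then the conclusions of Theorem 1 hold. If $a_k=20/(k+20)$, both errors are $O(1/k)$.*

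**Proof.** The numerator of (4) is bounded away from zero and its denominator is bounded above. Thus $\inf_k s_k>0$, and Theorems 1 and 2 apply. □

**Corollary 2 (Sherali and Choi's [15] rule, with resets).** *Let $x_k$ be the arithmetic mean of $x_1,y_1,\dots,y_{k-1}$. Let $d_1=v_1$, $d_{k+1}=d_k+g_k$ and $\pi_k=\bar\pi_k+\lambda_kd_k$, and update the incumbent by (3c). If $\lambda_k\to0$ and $\inf_k k\lambda_k>0$, then the conclusions of Theorem 1 hold.*

**Proof.** This is (3) with $\alpha_k=1/(k+1)$, $d_k=kv_k$ and $s_k=k\lambda_k$. □

Corollary 2 includes the harmonic steps and the steps $k^{-\mu}$, $0<\mu<1$, discussed in [15, Remark 4]. The question posed there is different, since it concerns convergence to a single dual point without resets.

**Remark 2.** The upper safeguard on the step sizes cannot be dropped. Let $X$ have the vertices $(\pm1,0)$ and $(\pm2,1)$, and minimize the second coordinate subject to the first being zero. Then $\theta^*=0$ and $\theta(\pi)=\min\{-|\pi|,1-2|\pi|\}$. Start from $\bar\pi_1=2$ and $x_1=(-2,1)$, and use $\alpha_k=2/(k+2)$.

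As long as $s_k|v_k|\ge4$, the trial point has the sign of $v_k$ and satisfies $|\pi_k|\ge2$. It is rejected, and $y_k=(-2\operatorname{sign}v_k,1)$. By induction, $v_k=-2/k$ for odd $k$ and $v_k=2/(k+1)$ for even $k$.

The inequality $s_k|v_k|\ge4$ therefore persists for $s_k=2(k+1)$, although $\alpha_ks_k<4$. It also persists under the untruncated rule (4) if $f_k\ge f>0$ and $T=8/f$. In both cases $\theta(\bar\pi_k)=-3$ and $cx_k=1$ for all $k$.

## 4. Recovery of primal and dual solutions for convex programs

We now allow $X$ in (1) to be any compact convex set. The theorems above do not extend to this setting, so they could not have been proved from the concavity and Lipschitz continuity of $\theta$ alone.

**Theorem 4.** *There is a problem (1) with $m=2$, compact convex $X\subset R^3$ and $\theta^*=0$ that has the following property. For suitable $\bar\pi_1$ and $x_1\in X$, step sizes $s_k\in[1,18]$, and weights $\alpha_k$ lying between two positive multiples of $k^{-2/3}$, algorithm (3) gives*

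$$\theta(\bar\pi_k)\to-\tfrac12,\qquad cx_k\to\tfrac12 .$$

*Every subproblem encountered has a unique solution.*

**Proof.** Identify $R^2$ with the complex plane. Divide the indices $k=0,1,\dots$ into consecutive stages $q=q_0,q_0+1,\dots$, where stage $q$ has $8^q$ indices and $q_0$ is large. For $k$ in stage $q$, let $\phi_k$ be the radian measure of $2^{-q}$ of a full turn. Define

$$\tau_k=\sum_{j<k}\phi_j,\qquad r_k=1+\sum_{j\ge k}\phi_j^4,\qquad p_k=r_ke^{\mathrm i\tau_k},\qquad \pi_k=p_k(1+\mathrm i\phi_k/8).$$

For large $q_0$ we have $r_k\le2$. Over a stage with angle $\phi$, the radius falls by $8^q\phi^4>\phi$.

Let $Q$ be the closure of $\{0,p_0,p_1,\dots\}$, and let $X$ be the convex hull of the points $(-p,|p|^2/2)$, $p\in Q$. Minimize the third coordinate subject to the first two being zero. The optimal value is zero, and

$$\theta(\pi)=\tfrac12\min_{p\in Q}|p-\pi|^2-\tfrac12|\pi|^2 .$$

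We claim that $p_k$ is the unique point of $Q$ nearest to $\pi_k$. Let $k$ belong to stage $q$. The origin and all points from stages up to $q+1$ lie on rays whose angles are multiples of $\phi_k/2$. The argument of $\pi_k$ exceeds $\tau_k$ by less than $\phi_k/4$. Hence its unique nearest point on these rays is $p_k$, at distance $r_k\phi_k/8\le\phi_k/4$. All other points of $Q$ have modulus less than $r_k-\phi_k/2$ and are farther away.

This proves the claim. The subgradient at $\pi_k$ is therefore $g_k=-p_k$, and $\theta(\pi_k)=-r_k^2/2$ increases strictly to $-1/2$.

It remains to choose parameters that generate these points. For $k\ge1$ put $w_k=\pi_k-\pi_{k-1}$. Direct expansion gives

$$\frac{w_k}{p_k}=\frac38\phi_{k-1}^2+\mathrm i\Big(\sin\phi_{k-1}+\frac{\phi_k-\phi_{k-1}\cos\phi_{k-1}}8\Big)+O(\phi_k^4),$$

$$\frac{w_{k+1}}{p_k}=-\frac{\phi_k^2}2-\frac{\phi_k\phi_{k+1}}8+\mathrm i\Big(\sin\phi_k+\frac{\phi_{k+1}\cos\phi_k-\phi_k}8\Big)+O(\phi_k^4).$$

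Define real numbers $\gamma_k,h_k$ by $w_{k+1}=\gamma_kw_k-h_kp_k$. Call $k$ interior if $\phi_{k-1}=\phi_k=\phi_{k+1}$. Comparing imaginary and then real parts, we find for interior $k$ that

$$\gamma_k=1-\phi_k^2/8+O(\phi_k^3),\qquad h_k=\phi_k^2+O(\phi_k^4).\tag{19}$$

As $q\to\infty$, the pair $(\gamma_k,h_k/\phi_k^2)$ tends to $(15/16,117/128)$ at the last index of a stage and to $(8/15,57/40)$ at the first. For large $q_0$ we thus have, for every $k\ge1$,

$$\tfrac12\le\gamma_k\le1-\phi_k^2/9,\qquad \phi_k^2/2\le h_k\le2\phi_k^2.\tag{20}$$

Set

$$s_1=8,\qquad s_{k+1}=\gamma_ks_k+h_k,\qquad \alpha_k=h_k/s_{k+1}\in(0,1).$$

By (20) and induction, $0<s_k\le18$. At an interior index, (19) gives $7-s_{k+1}\le\gamma_k(7-s_k)$, so $\min\{s_k,7\}$ does not decrease there. The product of the $\gamma_k$ over the $8^q-2$ interior indices of a stage is at most $1/7$ for large $q_0$. The step size is therefore at least 6 after these indices. The next two indices reduce it by a factor of at most 4. Hence $s_k\ge1$ throughout, and $\alpha_k$ has the order of $\phi_k^2$, which is $k^{-2/3}$.

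Take $\bar\pi_1=\pi_0$ and any $x_1\in X$ with residual $w_1/8$. Such a point exists for large $q_0$, because the convex hull of $Q$ contains the disc of radius $1/2$ about zero. By construction,

$$w_{k+1}/s_{k+1}=(1-\alpha_k)\,w_k/s_k-\alpha_kp_k.$$

Induction now shows that $v_k=w_k/s_k$, that the trial points are the $\pi_k$, and that each is accepted. Finally, $cy_k=r_k^2/2\to1/2$ and $\sum_k\alpha_k=\infty$, so $cx_k\to1/2$. □

Convergence is restored by letting the step sizes decrease. The next bound has the order of the dimension-free lower bound for first-order methods [13]. Averaged subgradient schemes without the test (3c) are already known to attain this order (see [14], for example).

**Theorem 5.** *Let $X$ be compact and convex, let (1) be feasible, and suppose that $\|Ax-b\|\le G$ on $X$. Suppose that $\{\pi:\theta(\pi)\ge\theta(\bar\pi_1)\}$ has diameter at most $R$, where $R,G>0$. Let $\pi^*$ be a dual optimum and let $x_1$ minimize $L(\cdot,\bar\pi_1)$ over $X$. If*

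$$\alpha_k=\frac4{k+7},\qquad s_k=\frac R{G\sqrt{k+7}},$$

*then for all $k\ge1$,*

$$\delta_k\le\frac{6RG}{\sqrt k},\qquad \|Ax_k-b\|\le\frac{5G}{\sqrt k},\qquad |cx_k-\theta^*|\le\frac{(11R+5\|\pi^*\|)G}{\sqrt k}.$$

**Proof.** The minimax theorem gives $\theta(\pi^*)=\theta^*$. Extend the parameter formulas to $k=0$, and define

$$E_k=L(x_k,\bar\pi_k)-\theta(\bar\pi_k)\ge0,\qquad Z_k=E_k+\delta_k+\frac{s_{k-1}}{\alpha_{k-1}}\|v_k\|^2 .$$

Fix $k\geq1$, and write $\alpha=\alpha_k\le1/2$, $s=s_k$ and $\Gamma=\delta_k-\delta_{k+1}$. Then

$$\frac s\alpha\|v_{k+1}\|^2\le\frac s\alpha(1-\alpha)^2\|v_k\|^2+2(1-\alpha)s\xi_k+s\alpha G^2 .$$

Inequality (6) remains valid. If the trial is accepted, then $s\xi_k\le\Gamma$ and $E_{k+1}=(1-\alpha)(E_k+s\|v_k\|^2-\Gamma)$. If it is rejected, then $\xi_k\le0$ and $E_{k+1}\le(1-\alpha)E_k-\alpha s\xi_k$. In either case,

$$Z_{k+1}\le(1-\alpha)E_k+\delta_k+s(1/\alpha-1)\|v_k\|^2+s\alpha G^2.\tag{21}$$

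Since $\theta^*\le L(x_k,\pi^*)$, we have $\delta_k\le E_k+R\|v_k\|$. Hence

$$\frac\alpha2\delta_k\le\frac\alpha2E_k+\frac s4\|v_k\|^2+\frac{\alpha^2R^2}{4s}.$$

Insert this in (21), and use $s_k\le s_{k-1}$ together with

$$1/\alpha_k-3/4=1/\alpha_{k-1}-1/2\le(1-\alpha_k/2)/\alpha_{k-1}.$$

With $t=k+7$, the result is

$$Z_{k+1}\le(1-2/t)Z_k+8RG\,t^{-3/2}.$$

We have $Z_1\le(1+\sqrt7/4)RG\le6RG/\sqrt8$, and $(6-4/t)/\sqrt t\le6/\sqrt{t+1}$. By induction, $Z_k\le6RG/\sqrt{k+7}$. As $s_{k-1}/\alpha_{k-1}=R\sqrt{k+6}/(4G)$, the first two bounds follow. The third follows from

$$-\|\pi^*\|\,\|v_k\|\le cx_k-\theta^*\le E_k+(R+\|\pi^*\|)\|v_k\|.\qquad\square$$

Several questions remain. The constants in Theorems 2 and 3 depend on the arrangement of the vectors in $\mathcal G$, and our bounds on them are at least exponential in $m$. Better bounds for structured problems would be useful. We have proved convergence to the optimal sets, and make no claim that the iterates converge to single points. Our analysis also does not cover the variant that projects the multipliers onto an orthant, or the adjustment of $f_k$ in [2] when $f_k$ is allowed to tend to zero.
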